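# Nearly tight bounds for the monotone computation of characteristic functions in Manhattan transport networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual methods for finding stochastic equilibria repeatedly evaluate the characteristic functions of a transport network. The smoothed Bellman–Ford method does this in $O(SHm)$ operations, where $S$ is the number of sources, $m$ is the number of edges, and $H$ bounds the number of edges in a route. We determine how far this estimate can be improved on the $k\times k$ lattice by fixed programs of additions and log-sum-exp operations. A program must return the function of every pair (source, vertex). It may use any set of routes with at most $H$ edges that includes all the simple ones. For large $k$, $2k\le H\le k^{2-\varepsilon}$ and the worst placement of the sources, the complexity is $\min\{SHm,\ m^2\sqrt H\}$ up to a factor $m^\varepsilon$. Thus for $H\asymp\sqrt m$ the Bellman–Ford method is nearly optimal in this class up to $S=m^{3/4}$, and the exponent for the full correspondence matrix is $9/4$ instead of $5/2$.

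**Keywords:** stochastic equilibrium, characteristic function, Bellman–Ford method, monotone complexity.

## 1. Introduction

In [1], Gasnikov, Gasnikova, Dvurechensky, Ershov and Lagunovskaya find stochastic equilibria in the Beckmann and stable dynamics models by applying a fast gradient method to the dual problem. Each iteration evaluates Nesterov's characteristic functions [2] in $O(SHm)$ operations. Their model example is the Manhattan network with $H=O(\sqrt m)$. The present paper asks whether the product $SHm$ is necessary on this network. One might expect a large saving, since the lattice has small separators and nearby sources have very similar routes.

We work in the class to which the procedure of [1] belongs: fixed sequences of additions and smoothed maxima that output the function of each pair. For $H\asymp\sqrt m$, all vertices as sinks, and the worst placement of the sources, sharing work saves at most a factor $m^{o(1)}$ as long as $S\le m/\sqrt H$. Beyond this threshold the complexity essentially stops growing, provided some routes with cycles may be discarded. The exact statement is in Sec. 2.

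For one source, the Bellman–Ford method is known to be optimal among path-comparison algorithms [3], in a restricted class of $(\min,+)$ programs on the complete graph [4], and, up to subpolynomial factors, under hypotheses of fine-grained complexity [5]. A conditional bound for all pairs and all route lengths in dense graphs is given in [6]. These results do not give the factor $S$ on a planar network. The classical counting method for monotone computations [7] shows that each operation serves a small share of a fixed distribution of routes. Here this cannot give more than about $m^2$ (see the remark in Sec. 3), which is already reached at $S=m/H$. To gain the remaining factor $\sqrt H$, we construct the hard route after seeing the program.

Sec. 3 gives the upper bound. It combines the hierarchy of hubs (see [8, 9], where it is also credited to Bernstein) with windows of route lengths, as in [6]. Secs. 4–6 prove the lower bound, which is the main result and uses no unproved hypotheses.

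## 2. Problem statement

Let $\langle V,E\rangle$ be the lattice $\{1,\dots,k\}^2$ with two-way streets, so $m=|E|=4k(k-1)$. Let $H\ge2k$ be an integer. Given a set $O$ of $S$ sources, let $OD$ consist of all pairs $w=(i,j)$ with $i\in O$ and $j\in V\setminus\{i\}$.

A *route* is a walk, and it is *simple* if it repeats no vertex. A set $P_w$ of routes from $i$ to $j$ is *admissible* if its routes have at most $H$ edges and it contains all simple routes from $i$ to $j$ with at most $H$ edges. The procedure of [1] uses the largest admissible set. The dual problem is

$$\gamma\sum_{w\in OD}d_w\psi_w(t/\gamma)+\sum_{e\in E}\sigma_e^*(t_e)\to\min_{t\ge\bar t},\qquad \psi_w(t)=\ln\sum_{p\in P_w}\exp\Big(-\sum_{e\in p}t_e\Big).$$

Here $\gamma>0$, the $d_w$ are the demands, the $\sigma_e^*$ are given by the edge costs, and edges are counted with multiplicity.

A *program* starts from the numbers $-t_e$ and real constants. It performs a fixed sequence of operations $a+b$ and $\gamma\ln(e^{a/\gamma}+e^{b/\gamma})$. Its results must include $\gamma\psi_w(t/\gamma)$ for all $w\in OD$ and all $t\ge\bar t$, for some admissible sets $P_w$ of its own choice. Let $N(O)$ be the least length of a program, and put $N(S)=\max_{|O|=S}N(O)$.

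The substitution $z_e=e^{-t_e/\gamma}$ turns the two operations into multiplication and addition, with positive constants. Polynomials that agree on an open set coincide. So a program is a monotone arithmetic circuit for the polynomials $Z_w=\sum_{p\in P_w}\prod_{e\in p}z_e$, and we use this language below.

**Theorem.** *For every $\varepsilon\in(0,1)$ there is $k_0$ such that for $k\ge k_0$, $2k\le H\le k^{2-\varepsilon}$ and $1\le S\le k^2$,*

$$m^{-\varepsilon}\min\{SHm,\ m^2\sqrt H\}\ \le\ N(S)\ \le\ C\min\{SHm,\ m^2\sqrt H\},\tag{1}$$

*where $C$ is an absolute constant.*

## 3. The hub approach for a large number of sources

Call $Z(u,v,l)$ *complete* if it is the sum of the monomials of a set of routes from $u$ to $v$ with at most $l$ edges that includes all the simple ones. The empty route counts as simple.

Suppose $X\subseteq V$ meets every simple route with $h$ vertices. Fix $u$, and suppose complete polynomials $Z(u,v,l)$ are known for $v\in X$ and $l_0\le l\le H$, where $l_0\ge0$. For $v\notin X$ put

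$$Z(u,v,l_0)=[u=v],\qquad Z(u,v,l)=[u=v]+\sum_{e=(v'\to v)}Z(u,v',l-1)\,z_e\quad(l>l_0).\tag{2}$$

This costs $O((H-l_0)m)$ operations. By induction, $Z(u,v,l)$ is a sum over distinct routes with at most $l$ edges. It is complete for $l\ge l_0+h$. Indeed, going backwards along a simple route we reach $X$ or $u$ in fewer than $h$ steps, and the remaining prefix is present in the corresponding polynomial.

With $X=\varnothing$ and $l_0=0$, recursion (2) sums over all routes with at most $l$ edges. This is the Bellman–Ford method, and it gives $N(S)=O(SHm)$.

Let $X_j$ be the set of vertices with a coordinate divisible by $2^j$. Then $X_0=V$, $|X_j|\le2k^2/2^j$, and $X_j$ meets every simple route with $4^j$ vertices. *Table $j$* consists of complete polynomials for $u,v\in X_j$ and $H-3\cdot4^j\le l\le H$.

Choose $j_0$ with $3\cdot4^{j_0}\le H<12\cdot4^{j_0}$. The Bellman–Ford method gives table $j_0$ in $O(|X_{j_0}|Hm)=O(m^2\sqrt H)$ operations. Given table $j\ge1$, apply (2) for each $u\in X_j$. This gives all $v\in V$ and $l\ge H-2\cdot4^j$. Then apply the mirror image of (2), which extends routes at their start, for each $v\in X_{j-1}$. This gives all $u\in V$ and $l\ge H-4^j$, and hence table $j-1$, at cost $O(m^22^j)$. Summing over $j$, we obtain all pairs in

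$$O(m^2\sqrt H)$$

operations. The upper bound in (1) is proved.

**Remark.** Suppose instead that each vertex enters $X_j$ independently with probability $\min\{1,C4^{-j}\ln m\}$. The expected cost becomes $O(m^2\ln^2m)$. Any one prescribed simple route is retained with high probability, since only its own subroutes need to meet the sets $X_j$. So for every fixed distribution on simple routes, some circuit of this length retains most of it and produces no inadmissible route. This is why the hard route below must depend on the program.

## 4. Reduction of a program to a system of tests

For a multiset $F$ of edges, let $\partial F(v)$ be the number of its edges entering $v$ minus the number leaving $v$. A *test* is a quadruple $c=(\partial_1,\partial_2,\ell_1,\ell_2)$ with $\partial_r:V\to\mathbb Z$ and integers $\ell_1\ge\ell_2\ge1$. It *covers* a simple route if the route contains disjoint edge sets $F_1,F_2$ with $\partial F_r=\partial_r$ and $|F_r|=\ell_r$. These sets need not be connected. The next lemma uses the usual parse-tree argument [7, 10].

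**Lemma 1.** *A program of length $N$ for $O$ yields at most $N$ tests that together cover all simple routes with exactly $H$ edges starting in $O$, and that satisfy*

$$\ell_1+\ell_2\ge\frac{3H}4,\qquad\sum_c\frac1{\ell_1\ell_2}\le\frac{11N}{H^2}.\tag{3}$$

*Proof.* Delete the operations that lead to no output. For each remaining node there is a monomial whose product with any monomial of the node occurs in one fixed $Z_w$. Hence all monomials of the node have the same $\partial$. To each multiplication attach the values of $\partial$ and the degrees $\ell_1\ge\ell_2$ of its two factors.

Let $p$ be a simple route with $H$ edges starting in $O$, and take a parse tree of its monomial. At each node, the tree uses a monomial of the highest degree available there. Otherwise a substitution would give an output monomial of degree above $H$.

Fix an integer $\lambda\in[3H/4,H]$. Descend the tree as long as some child has degree at least $\lambda$. We stop at a multiplication with $\ell_1<\lambda\le\ell_1+\ell_2$, whose test covers $p$. So it suffices to keep the multiplications satisfying these inequalities. They have $\ell_1\ge3H/8$ and $\ell_2\ge1$. For uniformly random $\lambda$, a multiplication is kept with probability at most $4\ell_2/H$. Some $\lambda$ therefore gives (3). ∎

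## 5. A hierarchical family of routes

Put $Q=\lceil100/\varepsilon\rceil$, $L=Q^2$ and $q=25(Q+2)$. For odd $B$ put

$$K=12B^Q,\qquad b_s=B^{L+4-s}\quad(0\le s\le L).$$

Take the largest odd $B$ with $20Kb_0\le H$, and let $\theta=0.6H/b_0$. From now on $k$, and hence $B$, is large. Constants in $O(\cdot)$ may depend on $\varepsilon$, and $\tilde O(\cdot)$ also hides a power of $\ln B$ depending on $\varepsilon$. We have

$$H\le21Kb_0\le K^2B^L,\qquad k\le K^{Q+2},\qquad K\le12k^{2/Q},\qquad12K\le\theta\le13K.\tag{4}$$

**Tiles.** Divide the plane into *tiles* of $K\times K$ vertices. A *tile path* is a sequence of distinct tiles in which consecutive tiles share a side. The *marked tiles* of a test are those containing a vertex where $(\partial_1,\partial_2)\ne0$.

**Lemma 2.** *Given at most $k^6$ tests, there is a vertex set $U$ with the following properties.*

*(a) A test with more than $q$ marked tiles covers no route in $U$.*

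*(b) Let $Y_1,\dots,Y_M$ be a tile path, and let $0=\tau_1<\dots<\tau_M$ have increments in $[10K,B^5K/4]$. Then some simple route in $U$ visits exactly these tiles, in order and each in one piece, and reaches $Y_i$ after between $\tau_i$ and $\tau_i+K$ edges.*

*Proof.* Make the following choices uniformly and independently. On each side between two tiles, choose a crossing edge in the middle third, called a port. In each tile, choose one of the $K/4$ outermost concentric square rings. Within a tile, $U$ consists of the ring and the vertices within distance $2B^5$ of the lines of its four ports.

A vertex lies in $U$ with probability $O(B^5/K)\le K^{-1/2}$. Tiles of the same chessboard colour are independent. So a set meeting more than $q$ tiles lies in $U$ with probability at most $K^{-q/4}<k^{-6}$. Thus (a) holds for some $U$.

To cross a tile, go straight from the entry port to the ring, clockwise along the ring, and straight out to the exit port. In $Y_1$, use any entry side other than the exit side. This takes at most $5K$ edges.

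The first $2B^5$ edges used on the ring lie on one of its sides, away from the corners. Replace every second one of them, as many as needed, by an inward hairpin of depth $K/4$. The route stays simple and in $U$, and its length grows by any desired multiple of $K/2$ up to $B^5K/2$. In $Y_i$, take the least multiple for which $Y_{i+1}$ is reached after at least $\tau_{i+1}$ edges. This proves (b). ∎

**Blocks.** A block of level $L$ is a tile. For $s<L$, a block of level $s$ is a rectangle containing $4B$ transposed blocks of level $s+1$ in a row, called its *sub-blocks*. There are $B$ rows of tiles above them and $B$ rows below. There are gaps of $B$ columns between them and at both ends, and one further column at each end. The tiles outside the sub-blocks form the *frame*. The layout is invariant under a half-turn.

The dimensions satisfy $u_s=4Bv_{s+1}+(4B+1)B+2$ and $v_s=u_{s+1}+2B$. By induction, $u_s=O(B^{(L-s+3)/2})$ and $v_s=O(B^{(L-s+2)/2})$. So a frame of level $s$ has $O(B^{(L-s)/2+3})=O(B^{-3/2}b_s)$ tiles. Also, $\rho=\max\{u_0,v_0\}$ lies between $B^{L/2}$ and $\sqrt H$.

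The *terminals* of a block are its lower left and upper right tiles. For any ordered list of $B$ distinct sub-blocks, the terminals can be joined by a path that uses the frame and crosses these sub-blocks in the given order, each from terminal to terminal. We build it from $B$ horizontal strands, in the spirit of [11].

* At the $j$th sub-block of the list, strand $j$ enters and leaves through the terminals. A strand $i<j$ uses the $i$th row of the lower band, and a strand $i>j$ uses the $i$th row of the upper band. Rows are counted upwards.
* At a sub-block outside the list, all strands use the lower band.
* The strands occupy the lowest $B$ tiles of the leftmost column and the highest $B$ tiles of the rightmost column.
* In a gap, strand $i$ changes height in column $B+1-i$ if it goes up, and in column $i$ otherwise.

At both ends of each gap the heights increase with $i$, and the last rule keeps the strands disjoint. Join consecutive strands alternately in the rightmost and leftmost columns. Since $B$ is odd, this gives the required path. For the opposite direction, apply the half-turn. We call the $B$ positions in the list *slots*.

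**Placement.** Let $n=\lfloor k/(1200K\rho)\rfloor$. By (4) and $H\le k^{2-\varepsilon}$, we have $n\ge1$, and therefore $n\ge k/(K^2\sqrt H)$. Inside the lattice take a $2n\times2n$ array of *districts*, each of $2\rho\times2\rho$ tiles.

Choose one district in the south-west quarter, one in the north-east quarter, and an integer $\delta\in[0,\rho)$. In each of the two districts put a block of level 0, called a *root*, at offset $(\delta,\delta)$. Join the upper right terminal of the first root to the lower left terminal of the second by a *trunk* going right and then up. The trunk has at most $8n\rho\le b_0/10$ tiles.

Let $O_0$ consist of the vertices of all possible lower left terminals of the first root. This set does not depend on the program, and

$$|O_0|=n^2\rho K^2\le k^2/\rho\le Km/\sqrt H.\tag{5}$$

The roots are *used*, and so are the sub-blocks in the list of a used block. Choosing a list for every used block of level below $L$ gives a tile path through the first root, the trunk and the second root.

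**Time.** We first introduce an auxiliary clock, starting at 0. Each root takes time $b_0$, and each trunk or frame tile of the path takes time 1. A used block divides the time left after its frame tiles equally among its slots. Let $x(Y)$ be the clock time at which tile $Y$ begins.

By the bound on frames, a used block of level $s$ takes time $b_s(1-O(B^{-3/2}))$, which is at most $b_s$. If it begins at $x_0$, then

$$|x(Y)-x_0-ib_{s+1}|\le2b_{s+1}\quad\text{for all path tiles $Y$ in its $i$th slot}.\tag{6}$$

Next we distort the clock on all scales; compare the unpredictable paths of [12]. For $s<L$, let $\varphi_s$ be piecewise linear with $\varphi_s(0)=0$ and *knots* $ib_s$, $1\le i\le3B^s$. Its values at the knots may be any numbers of absolute value at most $b_s/(20L)$. Put

$$T_s(x)=x+\sum_{s'<s}\varphi_{s'}(x),\qquad T=T_L.$$

All slopes lie in $[0.9,1.1]$, and $|T-T_s|\le b_s$.

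Apply Lemma 2(b) with $\tau_i=\theta T(x(Y_i))$. The resulting route has at least $0.9\,\theta(2b_0-b_L)>H$ edges. Its first $H$ edges form a *route of the family*. Such a route is simple and starts in $O_0$. It leaves the first root after at least $0.54H$ edges, and enters the second after at most $0.726H+K<3H/4$ edges.

**Consequences of covering.** Suppose a test from Lemma 1 covers a route of the family. Then its marked tiles, at most $q$ in number, lie on the tile path. By (3), the first and last vertices of $F_1\cup F_2$ give a marked tile in each root.

Colour the edges of $F_1$ by $\mathbf e_1=(1,0)$, those of $F_2$ by $\mathbf e_2=(0,1)$, and all others by 0. Let $g(Y)$ be the sum of $(\partial_1,\partial_2)$ over the tile $Y$. This is the incoming colour minus the outgoing colour, with a missing edge counted as 0. The same holds for the sum of $g$ over a used block, and $\sum_Yg(Y)=0$.

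The colour is constant between consecutive marked tiles, and a tile contains $O(\theta b_L)$ edges of the route. Summation by parts therefore gives

$$\sum_Yg(Y)\,T(x(Y))=(\ell_1,\ell_2)/\theta+O(b_L).\tag{7}$$

If $\ell_r\ge\theta Bb_s$, then one of the at most $q$ stretches between consecutive marked tiles has colour $\mathbf e_r$ and clock length at least $10b_s$. For this stretch,

$$\mathbf e_r=\sum_{Y\text{ after the stretch}}g(Y).\tag{8}$$

## 6. Using load balancing to find an uncovered route

We choose the route level by level. At each step, equation (7) eliminates most of the surviving tests. The freedom to permute sub-blocks also spreads the survivors evenly in time, which gains the factor $\sqrt H$. The spreading must succeed in all time windows at once. For this we combine the exponential estimates of randomized rounding [13] with control of partial expectations, as in [14].

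**Lemma 3.** *Let $\zeta_1,\dots,\zeta_M$ be independent. Let $f_\alpha\ge0$ be finitely many bounded random variables, where $f_\alpha$ depends only on $(\zeta_i)_{i\in J_\alpha}$ and $1\le|J_\alpha|\le d$. Suppose that $\Lambda>0$ and $\sum_{\alpha:\,j\in J_\alpha}\mathbb Ef_\alpha\le\Lambda$ for every $j$. Then some outcome satisfies*

$$\sum_{\alpha:\,j\in J_\alpha}f_\alpha\le\Gamma^d\Lambda\quad\text{for every }j,\qquad\Gamma=4d\log_2(4d^2M).$$

*This remains true if, for each $\zeta_i$, we prohibit a set of probability at most $1/4$ that depends on the earlier values.*

*Proof.* Follow each variable by $d-1$ constant copies of its index, and pad $J_\alpha$ with copies of one of its elements. So we may assume $|J_\alpha|=d$, with $dM$ variables.

Let $f_\alpha^r$ be the expectation of $f_\alpha$ given the first $r$ variables of $J_\alpha$. Let $R^r_{ij}$ be the sum of $f^r_\alpha$ over those $\alpha$ for which $j\in J_\alpha$ and the $r$th element of $J_\alpha$ is $i$. Its mean over $\zeta_i$, denoted $\bar R^r_{ij}$, is the same sum of $f^{r-1}_\alpha$. Put $G_r=\Gamma^r\Lambda$.

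Draw the variables in order, and stop if some partial sum $\sum_iR^r_{ij}$ exceeds $G_r$. If we have not stopped before step $i$, then $\sum_{i'\le i}\bar R^r_{i'j}\le G_{r-1}$. For $r=1$ this is the hypothesis. For $r>1$ it holds because the $(r-1)$th element of each set involved precedes $i$.

By Markov's inequality, with probability at least $1/2$ the value $\zeta_i$ is allowed and $R^r_{ii}\le4dG_{r-1}$ for all $r$. Draw $\zeta_i$ conditionally on this event. Then $\eta_i=R^r_{ij}/(4dG_{r-1})$ lies in $[0,1]$, because $R^r_{ij}\le R^r_{ii}$. Given the past,

$$\mathbb E\,2^{\eta_i}\le1+\mathbb E\eta_i\le\exp\big(\bar R^r_{ij}/(2G_{r-1})\big).$$

Thus $\prod_i2^{\eta_i}\exp(-\bar R^r_{ij}/(2G_{r-1}))$ is a supermartingale up to the stopping time. If the pair $(r,j)$ causes the stop, the product exceeds $2^{\Gamma/(4d)}/2=2d^2M$. There are $d^2M$ pairs, so with probability at least $1/2$ we never stop. The case $r=d$ is the assertion. ∎

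**Weights.** Take a program of length $N\le k^6$ for $O_0$; a longer one satisfies (13) below trivially. Take its tests from Lemma 1 and the set $U$ from Lemma 2. Discard the tests with more than $q$ marked tiles.

At *stage $s$* we have fixed the placement, the lists of the used blocks of levels below $s$, and the functions $\varphi_{s'}$ with $s'<s$. A test is *alive* if it covers the route for some completion of these choices. By Lemma 1, some test is alive at every stage.

The *depth* of a tile is $-1$ on the trunk, $s$ in the frame of a block of level $s$ (used or not), and $L$ otherwise. Let $\sigma(c)$ be the least depth of a marked tile of $c$. Let $\nu_s(c)$ be the number of $r\in\{1,2\}$ with $\ell_r\ge\theta Bb_s$. Put $\omega_L(c)=1$, and define the earlier weights by the type of the test at step $s$.

| Type | Condition on the marked tiles | $\omega_s/\omega_{s+1}$ |
|---|---|---|
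| free | all have depth above $s$ | $B^{-\nu_s}$ |
| idle | some tile has depth $s$ | $B^{1/2}$ |
| anchored | all other cases | $B^{1/2-\nu_s}$ |

A test is idle at most $q$ times, and is not free at most $L-\sigma(c)$ times. If $\ell_r\ge\theta Bb_s$ holds at exactly $a$ steps, then $\ell_r<\theta B^{a+6}$. Hence

$$\omega_0(c)\le B^{(L-\sigma(c))/2}\,B^{2q+12}\,\frac{\theta^2}{\ell_1\ell_2}.\tag{9}$$

Let $Y$ be a marked tile of a test alive at stage $s$. If its depth is below $s$, then $x(Y)$ is already known, and we put $x_s(Y)=x(Y)$. Otherwise $x_s(Y)$ is the starting time of the used block of level $s$ containing $Y$. Define the *load* $\Lambda_s$ as the maximum, over intervals $W$ of length $b_s$, of the total weight $\omega_s$ of the alive tests having a marked tile with $x_s(Y)\in W$.

**Choice of the placement.** Choose the two districts and $\delta$ uniformly. A test has marked tiles in both districts with probability at most $q^2/n^4$.

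Now fix the districts. The blocks of level $s$ in a root form a rectangular array with at most $(4B)^{\lceil s/2\rceil}$ blocks along each side. So their frames are covered by $O(B^{s/2+3})$ rows and columns of tiles. Each of these lines, and each of the two segments of the trunk, contains a given tile for at most one $\delta$.

Thus a tile has depth $s$ with probability $O(B^{3+(s-L)/2})$ for $-1\le s\le L$. It follows that $\mathbb E\,B^{(L-\sigma(c))/2}=O(B^3)$. By (3), (4) and (9), some placement gives

$$\Lambda_0=O\Big(\frac{B^{2q+15}\theta^2N}{n^4H^2}\Big)=O\Big(\frac{K^{63}N}{n^4H^2}\Big).\tag{10}$$

**One step.** We show that stage $s+1$ can be chosen so that

$$\Lambda_{s+1}=\tilde O(B^{-1/2}\Lambda_s).\tag{11}$$

Idle tests contribute $O(B^{-1/2}\Lambda_s)$ whatever we do, since $|x_{s+1}-x_s|\le b_s$.

Let $c$ be alive and not idle, and write $\nu=\nu_s(c)$. Its marked tiles of depth above $s$ occupy sub-blocks $A_1,\dots,A_\mu$ of used blocks of level $s$, where $0\le\mu\le q$. An *assignment* $I$ gives these sub-blocks distinct slots, each in its own parent. We consider only assignments that occur in some completion covered by $c$. There are at most $B^\mu$ of them.

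If $Y\subseteq A_a$ and $A_a$ gets slot $i$ of a parent starting at $x_0$, put $x_I(Y)=x_0+ib_{s+1}$. For the other marked tiles put $x_I(Y)=x(Y)$. By (6) and (7), the test can survive the step only if one of its assignments is realized and

$$\Big\|\sum_Yg(Y)\,T_{s+1}(x_I(Y))-(\ell_1,\ell_2)/\theta\Big\|_\infty\le C_1b_{s+1},\tag{12}$$

where $C_1$ depends only on $\varepsilon$. We need two estimates.

*(i) If the values of $\varphi_s$ at the knots are independent and uniform, each assignment satisfies (12) with probability $O(B^{-\nu})$.*

The vector in (12) is affine in these values. Let $h_i\in\mathbb R^2$ be the coefficient of the $i$th value. At most $2q$ coefficients are nonzero. Taking the values 1 from knot $i$ onwards and 0 before it gives a ramp that rises on $[(i-1)b_s,ib_s]$.

If $\ell_r\ge\theta Bb_s$, take a covered completion with this assignment, and place the ramp in the middle of the stretch from (8). By (6), this gives $\mathbf e_r=\sum_{i'\ge i}h_{i'}$. So for $\nu=1$, some $h_i$ has a coordinate at least $1/(2q)$. For $\nu=2$, expanding $\det(\mathbf e_1,\mathbf e_2)=1$ gives two coefficients with $|\det(h_i,h_{i'})|\ge1/(2q)^2$. Conditioning on the other knots, we get probability $O((b_{s+1}/b_s)^\nu)$.

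*(ii) For a free test and any $\varphi_s$, only $O(B^{\mu-1-\nu})$ assignments use a given slot and satisfy (12).*

Let $g_a\in\{-1,0,1\}^2$ be the sum of $g$ over $A_a$. The stretch in (8) is too long to separate two tiles of one $A_a$. So the vectors $g_a$ span a space of dimension at least $\nu$. Their sum is zero, so deleting any one of them preserves the span.

Choose which $A_a$ gets the given slot. Among the others, choose $\nu$ with independent vectors, and fix the slots of the remaining $\mu-1-\nu$. Since $T_{s+1}$ has slope at least $0.9$, condition (12) leaves $O(1)$ possibilities for the $\nu$ chosen slots. This proves (ii).

We now apply Lemma 3 twice, with $d=O(1)$ and $M=B^{O(1)}$.

First we choose $\varphi_s$. For an anchored test, let $J_c$ consist of the knots within $3b_s$ of one of its times $x_s(Y)$, and put

$$f_c=\omega_{s+1}(c)\,(4B)^{-\mu}\cdot\#\{I:\ I\text{ satisfies (12)}\}.$$

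By (i), $\mathbb Ef_c=O(B^{-1/2})\,\omega_s(c)$. So the expected sum at each knot is $O(B^{-1/2}\Lambda_s)$. Lemma 3 gives a function $\varphi_s$ for which the actual sum at each knot is at most $\Lambda'=\tilde O(B^{-1/2}\Lambda_s)$.

Next we choose the lists. For each slot take a variable uniform on the $4B$ sub-blocks of its parent, and prohibit those already taken. For each knot add a constant variable. For every free or anchored test $c$ and every assignment $I$ satisfying (12), put

$$f_{c,I}=\omega_{s+1}(c)\cdot[I\text{ is realized}],\qquad\mathbb Ef_{c,I}=\omega_{s+1}(c)(4B)^{-\mu}.$$

Its index set consists of the slots of $I$, together with $J_c$ if $c$ is anchored.

The expected sum at a knot is at most $\Lambda'$. At a slot, anchored tests contribute at most $\Lambda'$, because their sets $J_c$ all contain the knot nearest to the start of the parent. Free tests contribute $O(\Lambda_s/B)$ by (ii). Lemma 3 therefore gives lists for which all these sums are $\tilde O(B^{-1/2}\Lambda_s)$.

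Finally, take an interval $W$ of length $b_{s+1}$ and a surviving test with $x_{s+1}(Y)\in W$. If it was free, it is counted at one of the at most three slots starting in $W$. If it was anchored, it is counted at the knot nearest to $W$. This proves (11).

**The resulting estimate.** At stage $L$ some test is alive and has weight 1. Hence $1\le\Lambda_L=\tilde O(B^{-L/2}\Lambda_0)$. By (4), (10) and the bound on $n$,

$$N(O_0)\ge K^{-64}B^{L/2}n^4H^2\ge K^{-74}m^2\sqrt H.\tag{13}$$

By (5), the set $O_0$ can be covered by at most $2K\max\{1,m/(S\sqrt H)\}$ sets of $S$ vertices. Their programs together form a program for $O_0$. Therefore

$$N(S)\ge K^{-76}\min\{SHm,\ m^2\sqrt H\}.$$

By (4), $K^{76}\le m^\varepsilon$ for large $k$. This completes the proof of (1).

**Remark.** Lemma 1 needs only that every output monomial has the correct $\partial$ and degree at most $H$, and that all simple routes with $H$ edges occur. So the lower bound also holds for $(\min,+)$ programs that find the least cost of a route with at most $H$ edges for all real $t$, including negative ones. Indeed, scaling $t$ shows that the exponent vectors of an output have the same convex hull as the routes, and each simple route is a vertex of this hull.

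In conclusion, on the lattice one should use the procedure of [1] when $SHm$ is smaller than $m^2\sqrt H$, and the procedure of Sec. 3 otherwise, if routes with cycles may be dropped. In the range of the theorem, no program of the class considered improves on this choice by a power of $m$ in the worst case. If all routes with cycles must be kept, the lower bound still holds, but we have no matching upper bound for $S\gg m/\sqrt H$. The lower bound does not cover methods that subtract, branch on the data, or compute only the sum $\sum_wd_w\psi_w$.
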